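# Monotone CP-Networks with Any Number of Break Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferences often concern ordered attributes, such as a price or a time of day. Yaman and desJardins showed that dominance testing in multi-valued CP-nets is no harder than in binary ones if every variable meets two constraints. Its rankings must be monotone, and its children must depend on it through a single break point. We determine what each constraint contributes in acyclic CP-nets with complete tables.

The second constraint can be dropped. With monotone rankings and any number of break points, dominance takes linear time on trees, is NP-complete on directed-path singly connected graphs, and in general reduces to the binary case. The first cannot be dropped unless NP = PSPACE. With single-peaked rankings and one break point per variable, dominance is PSPACE-complete on directed-path singly connected graphs. On polytrees of bounded in-degree, dominance is polynomial if each variable meets either constraint, and one three-valued variable that meets neither makes it NP-hard.

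## 1 Introduction

A single quantity often affects several decisions in different ways. A tenant prefers a lower rent to a higher one. Above one amount she would rather pay monthly than quarterly, and above another she would rather share the flat. Statements of this kind can be expressed in a *conditional preference network*, or CP-net [2].

The hardest of the standard questions about a CP-net is the dominance query, which asks whether the net entails that one outcome is better than another. The classical algorithms assume binary variables. Yaman and desJardins [10] extended them to *more-or-less CP-nets*, in which every variable satisfies two constraints:

- The *monotonicity constraint* says that either more is better or less is better.
- The *more-or-less constraint* says that the children of the variable see only which side of one break point it is on.

Their main theorem states that these nets have the same dominance complexity as binary nets of similar structure: trees, singly connected graphs, or multiply connected graphs. The tenant's preferences already fall outside this class, since the rent has two break points. Yaman and desJardins list several break points, peaked preferences, and nets that mix types of variables as future work.

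In this paper we address all three. Our main result, Theorem 2, proves their theorem without the more-or-less constraint. Theorem 3 shows that monotonicity cannot be relaxed even to single-peakedness, unless NP = PSPACE. Theorems 1 and 4 treat mixed nets on polytrees. The table summarizes the results for acyclic nets with complete tables.

| Every variable satisfies | Polytrees of bounded in-degree | Directed-path singly connected graphs |
|---|---|---|
| both constraints [2, 10] | P | NP-complete |
| monotonicity | **P** | **NP-complete** |
| the more-or-less constraint | **P** | **PSPACE-complete** |
| at least one of the two | **P** | **PSPACE-complete** |
| both, either or neither | **NP-hard** (in-degree 2) | **PSPACE-complete** |

After some background, we define the classes of nets and give the algorithms. We then prove the hardness results for peaked preferences, discuss related work, and close with open questions.

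## 2 Background on CP-Nets

**Definition 1 (CP-net).** A CP-net $N$ is a directed graph on $n$ variables with finite domains. Each variable $X$ has a table $CPT(X)$ that assigns a strict total order on $Dom(X)$, called a *ranking*, to every assignment to the parents of $X$.

All nets in this paper are acyclic. We write rankings from worst to best. An *outcome* assigns a value to every variable. An *improving flip* changes one variable to a value that is better in the ranking selected by its parents. A *run* from $o$ to $p$ is a possibly empty sequence of improving flips that leads from $o$ to $p$.

For $o\ne p$, the net entails that $p$ is preferred to $o$ if and only if there is a run from $o$ to $p$, and no run repeats an outcome [2]. We therefore treat a dominance query as the question whether such a run exists. The outcomes $o$ and $p$ are fixed throughout.

A net is a *tree* if every variable has at most one parent, and a *polytree* if its underlying undirected graph is a forest. It is *max-$\delta$-connected* if there are at most $\delta$ directed paths between any two variables. For $\delta=1$ it is *(directed-path) singly connected*. For binary nets, dominance is polynomial on trees and on polytrees of bounded in-degree, and NP-complete on singly connected graphs [2].

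We use two results from other areas.

**Fact A (Kopczyński and To [9]).** Fix an alphabet. Given a nondeterministic finite automaton and a vector of letter counts written in binary, one can decide in polynomial time whether the automaton accepts a word with exactly those counts.

**Fact B (Gopalan et al. [6]).** Given a 3-CNF formula and two of its solutions, it is PSPACE-complete to decide whether they are connected by a sequence of solutions in which each step changes one variable.

## 3 Monotone and Two-Category CP-Nets

We give each variable an *axis*, which is a total order $\sqsubset$ on its domain. A list of *break points* cuts the axis into intervals called *categories*. A table has one row for each tuple of categories of the parents. Every CP-net can be written in this way, using singleton categories if necessary. We assume that every variable with a child has at least two categories, since otherwise its outgoing edges can be deleted.

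**Definition 2 (Types of Variable).** A variable $X$ is

- *monotone* if each row of $CPT(X)$ is the axis ("up") or its reverse ("down");
- *two-category* if it has at most one break point;
- *single-peaked* if, in each row, preference increases along the axis up to the best value and decreases after it.

A net has one of these properties if all its variables do. It is *hybrid* if every variable is monotone or two-category.

The more-or-less CP-nets of [10] are the nets that are both monotone and two-category. Domains and rankings are listed explicitly, with one permitted exception. The domain of a monotone variable may be an interval of integers written in binary, with one bit for each row.

**Example 1.** Let *Rent* range from 1 to 5000, with lower values preferred by a tenant and higher values by a landlord. Let the preferred payment schedule change at 800, and the preference for sharing at 1500. Then *Rent* is monotone and has three categories. Its children may depend on these categories in any way. For instance, an agent may be preferred in the middle category only.

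## 4 Reasoning with Monotone and Hybrid CP-Nets

The proof in [10] keeps one representative on each side of the break point, so that each variable behaves like a bit. With more categories this correspondence is lost. One change of direction in a variable can then cause many changes of direction in its child.

### 4.1 Skipping Values and Flips

**Lemma 1.** *Let $X$ be monotone. Let $R\subseteq Dom(X)$ contain $o(X)$ and $p(X)$ and meet every category. Restricting $X$ to $R$ does not change whether a run exists.*

*Proof.* A run of the restricted net is a run of $N$. Conversely, map each value $x$ to the largest element of $R$ in its category that is $\sqsubseteq x$. If there is none, map it to the smallest element of $R$ in its category. This map is weakly increasing, fixes $R$, and preserves categories. Applied to a run, it keeps the flips of other variables improving. Each flip of $X$ either stays improving or changes nothing and can be deleted. ∎

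Thus a monotone variable with $q$ categories needs at most $q+1$ values.

**Lemma 2.** *In a shortest run, a monotone variable flips at most one more time than all its children together.*

*Proof.* The flips of the children of $X$ cut the run into segments. Suppose that $X$ goes from $x$ to $x'$ in a segment. If $x=x'$, delete all its flips there. Otherwise one of these flips is in the direction from $x$ to $x'$. Replace that flip by $x\to x'$, which is improving by monotonicity, and delete the others. No child of $X$ flips inside the segment, so the result is a run. Hence a shortest run flips $X$ at most once per segment. ∎

### 4.2 Polytrees

In this subsection $N$ is a hybrid polytree. Let $N_X$ be the subnet formed by $X$ and its ancestors. Runs of $N_X$ go between the restrictions of $o$ and $p$. The subnets $N_Z$ of different parents $Z$ of a variable are disjoint.

The *trace* of $X$ in a run is the word of categories that $X$ visits, with consecutive repetitions merged. A *switch* of a monotone variable is a step at which its row changes from up to down or from down to up.

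**Definition 3 (Budget and Track).** Suppose that $N_X$ has a run. The *budget* $\ell(X)$ and a directed graph $T_X$, the *track*, are defined as follows.

- If $X$ is monotone, $\ell(X)$ is the largest number of switches of $X$ in a run of $N_X$. The states of $T_X$ are the pairs $(x,\sigma)$ of a value and a direction. There is a *free* edge $(x,\sigma)\to(x',\sigma)$ whenever $\sigma$ prefers $x'$ to $x$, and a *paid* edge that reverses $\sigma$. The initial state consists of $o(X)$ and the direction selected by $o$. Both states with value $p(X)$ are final.
- Otherwise, $\ell(X)$ is the largest number of category changes of $X$ in a run of $N_X$. The states of $T_X$ are the categories, and each change of category is a paid edge. The initial and final states are the categories of $o(X)$ and $p(X)$.

A walk in $T_X$ is *legal* if it goes from the initial state to a final state and has at most $\ell(X)$ paid edges.

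Every run of $N_X$ induces a legal walk with the same trace. Since runs do not repeat outcomes, $\ell(X)$ has polynomially many bits.

**Lemma 3.** *If $N_X$ has a run, then it has one whose trace $w_X$ contains the trace of every legal walk as a subsequence.*

*Proof.* If $X$ is not monotone, all traces alternate between at most two letters and begin with the same letter. A run with $\ell(X)$ category changes is then as required.

Let $X$ be monotone, and take a run with $\ell=\ell(X)$ switches. They cut the run into $\ell+1$ phases. Since $X$ has no child in $N_X$, we may replace its flips. In each of the first $\ell$ phases, let $X$ sweep one value at a time to the best end of the axis. In the last phase, let it sweep to $p(X)$. If $\ell\ge1$, this is possible because $X$ begins that phase at the worst end. If $\ell=0$, the given run shows that it is possible.

A legal walk has at most $\ell+1$ phases, with the same directions. Pad it to $\ell+1$ phases by staying at $p(X)$. The values in its $i$-th phase form a subsequence of the $i$-th sweep, because the first sweep begins at $o(X)$, the last ends at $p(X)$, and all other endpoints of sweeps are ends of the axis. Passing to categories and merging repetitions preserves the subsequence relation. ∎

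**Example 2.** Let $X$ be monotone with singleton categories $1,2,3$. If $o(X)=p(X)=2$, the initial direction is up, and $\ell(X)=2$, then $w_X=2,3,2,1,2$.

Suppose that $N_Z$ has a run for each parent $Z$ of $Y$. A *plan* for $Y$ is a sequence of events. Each event is either a category change of a parent, or a flip of $Y$ that is improving under the current categories. The plan must lead from the value of $Y$ and the categories of its parents in $o$ to those in $p$. It is *admissible* if the trace of each parent $Z$ is a subsequence of $w_Z$, and *full* if each such trace equals $w_Z$.

**Lemma 4.** *Every admissible plan can be turned into a full plan with the same flips of $Y$ and, if $Y$ is monotone, at least as many switches. Every full plan is induced by a run of $N_Y$.*

*Proof.* Embed the trace of each parent $Z$ in $w_Z$, matching the first letters. Replace each category change of $Z$ by the corresponding stretch of $w_Z$, and append the remainder of $w_Z$ at the end of the plan. Each flip of $Y$ sees the same categories as before. The old sequence of rows of $Y$ is a subsequence of the new one, so the number of switches does not decrease.

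For the second claim, take the runs of the subnets $N_Z$ given by Lemma 3. The subnets are disjoint, so these runs can be interleaved with each other and with the flips of $Y$ in the order that the plan prescribes. ∎

**Lemma 5.** *$N$ has a run if and only if every $N_X$ has a run.*

*Proof.* A run of $N$ restricts to a run of each $N_X$.

Conversely, for each $Y$ take the run given by Lemma 3. It induces an admissible plan, which Lemma 4 turns into a full plan $L_Y$. For each edge $Z\to Y$, the trace of $Z$ is $w_Z$ in both $L_Z$ and $L_Y$. Identify the $i$-th category change of $Z$ in $L_Y$ with the $i$-th category-changing flip of $Z$ in $L_Z$. Each plan is now a linear order on a set of flips.

Join each plan $L_Y$ to $Y$ and to the parents of $Y$. The resulting graph is a forest, because contracting the edges between $Y$ and $L_Y$ gives the underlying graph of $N$. We can therefore list the plans so that each shares at most one variable with all the earlier plans together.

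Merge the plans in this order. At each stage the shared events are flips of one variable $Z$, and both orders list them as $L_Z$ does. Two linear orders that agree on their common elements have a common linear extension, so the merge succeeds. In the final order, each flip of $Y$ sees the same parent categories as in $L_Y$. The final order is therefore a run of $N$. ∎

The words $w_X$ can be exponentially long, so the algorithm computes only the budgets.

**Theorem 1.** *For every fixed $k$, dominance in hybrid polytree CP-nets of in-degree at most $k$ can be decided in polynomial time.*

*Proof.* Apply Lemma 1 to the monotone variables, and process all variables in topological order. Let $Y$ have parents $Z_1,\dots,Z_h$, with $h\le k$, whose budgets are known.

Build an automaton with state set $T_{Z_1}\times\dots\times T_{Z_h}\times Dom(Y)$. It has polynomial size. A transition either follows an edge of one track or makes a flip of $Y$ that is improving under the current categories. The automaton starts with all tracks in their initial states and $Y=o(Y)$. It accepts when all tracks are in final states and $Y=p(Y)$. A transition emits $a_i$ if it follows a paid edge of $T_{Z_i}$. It emits $b$ if it is an event counted by $\ell(Y)$, that is, a switch if $Y$ is monotone and a category change of $Y$ otherwise.

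Call an accepting path *affordable* if it emits each $a_i$ at most $\ell(Z_i)$ times. Every run of $N_Y$ gives an affordable path with one $b$ for each counted event. Conversely, an affordable path gives an admissible plan by Lemma 3. By Lemma 4 it then gives a run of $N_Y$ with at least as many counted events as the path has letters $b$. Hence $N_Y$ has a run exactly when an affordable path exists, and $\ell(Y)$ is the largest number of letters $b$ on such a path.

Make every emission of $b$ optional, and allow extra letters $a_i$ after acceptance. Subdivide transitions that emit two letters, and eliminate those that emit none. An affordable path with at least $r$ letters $b$ exists exactly when the new automaton accepts a word with counts $(\ell(Z_1),\dots,\ell(Z_h),r)$. The alphabet has at most $k+1$ letters, so Fact A decides this in polynomial time.

If the test fails for $r=0$, reject. Otherwise find $\ell(Y)$ by binary search. If no variable causes rejection, accept. This is correct by Lemma 5. ∎

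### 4.3 The Transfer Theorem

**Theorem 2.** *Consider acyclic monotone CP-nets with arbitrary finite domains and any number of break points.*

1. *On trees, dominance can be decided with a number of arithmetic operations that is linear in the total number of table rows.*
2. *On polytrees of bounded in-degree, dominance is in P.*
3. *On max-$\delta$-connected graphs, a shortest run has at most $\delta n^2$ flips. Dominance is NP-complete on singly connected graphs, and remains so if $\delta$ is bounded by a fixed polynomial in $n$.*
4. *On arbitrary acyclic graphs, dominance reduces in polynomial time to dominance in acyclic binary CP-nets.*

*Proof.* (1) A root has budget 0. Let $Y$ have the single parent $X$. For values $x,x'$ of $X$, let $c(x,x')$ be the number of break points between them at which the row of $Y$ changes. Let $e_0$ and $e_1$ be the best and worst values of $X$ in the row selected by $o$. By the description of $w_X$ in Lemma 3, the number of switches of $Y$ along $w_X$ is

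$$
s=\begin{cases}
c(o(X),p(X)) & \text{if } \ell(X)=0,\\[2pt]
c(o(X),e_0)+(\ell(X)-1)\,c(e_0,e_1)+c(e_{(\ell(X)-1)\bmod 2},\,p(X)) & \text{otherwise.}
\end{cases}
$$

For a root $Y$, put $s=0$. By Lemma 4, $N_Y$ has a run exactly when $s\ge1$, or $p(Y)=o(Y)$, or the row selected by $o$ prefers $p(Y)$ to $o(Y)$. In that case $\ell(Y)=s$. One scan of $CPT(Y)$ supplies the values of $c$, and Lemma 5 then answers the query.

To keep the numbers small, cap every computed budget at $n$. We claim that at depth $d$ either the computed budget is exact, or both it and the true budget are at least $n-d$. This follows by induction on $d$. If $c(e_0,e_1)=0$, then $s=0$ regardless of $\ell(X)$, and otherwise $s\ge\ell(X)-1$. Since $d<n$, capping does not affect any test $s\ge1$.

(2) This is a special case of Theorem 1.

(3) By Lemma 2 and induction from the leaves, the number of flips of $X$ in a shortest run is at most the number of directed paths starting at $X$, including the trivial path. That number is at most $\delta n$. This gives the bound and membership in NP. Hardness is inherited from binary nets [2].

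(4) Let $X$ have $q_X$ categories. Reduce it to at most $q_X+1$ values, and then enlarge its last category until it has $2^m$ values, where $2^m$ is the least power of two above $q_X$. By Lemma 1, neither step changes the answer.

Number the values $0,\dots,2^m-1$ along the axis. Replace $X$ by the bits $g_1,\dots,g_m$ of its reflected Gray code. Thus the $i$-th most significant binary digit of $X$ is $g_1\oplus\dots\oplus g_i$. The parents of $g_i$ are $g_1,\dots,g_{i-1}$ and all bits of the parents of $X$. Let $g_i$ prefer the value that makes the $i$-th digit 1 if the row of $X$ is up, and 0 if it is down. The new net is binary and acyclic.

Flipping $g_i$ changes the $i$-th digit and no earlier digit. It is therefore improving exactly when the resulting change of $X$ is improving. Conversely, an improving flip of $X$ splits into improving steps between consecutive values, and each such step changes one bit of the code. So a run exists in one net if and only if it exists in the other.

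Finally, $q_Z\ge 2$ for every parent $Z$ of $X$. Each new table thus has at most $2q_X\prod_Z 2q_Z\le 2q_X(\prod_Z q_Z)^2$ rows, and $\prod_Z q_Z$ is the number of rows of $CPT(X)$. The reduction is polynomial. ∎

## 5 More Complex Preferences

A preferred room temperature or meeting time usually lies inside the range and not at one end. We now show that such peaks destroy the transfer theorem, even with one break point per variable. The construction has two parts. *Sources* can flip exponentially often, but no more than a prescribed number of times. *Meters* force a variable to flip exponentially often. When the two amounts match exactly, no flip can be wasted.

### 5.1 Sources and Meters

A *parity variable* has domain $\{1,\dots,d\}$. Its axis lists the even values in increasing order and then the odd values in decreasing order, with one break point between the two groups. Any ranking in which the even values appear in increasing order, and so do the odd values, is single-peaked on this axis. For odd $d$, two such rankings are

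$$
\begin{aligned}
\tau_1&:\ 1\prec3\prec2\prec5\prec4\prec\dots\prec d\prec d-1,\\
\tau_0&:\ 2\prec1\prec4\prec3\prec\dots\prec d-1\prec d-2\prec d.
\end{aligned}
$$

Their only numerically decreasing flips are $v\to v-1$, for odd $v$ under $\tau_1$ and for even $v$ under $\tau_0$. This has the following consequence.

> (∗) Suppose that a variable has ranking $\tau_S$ throughout some period, where $S$ is a binary parent. If it goes from $d$ to 1 in that period, then $S$ falls from 1 to 0 at least $(d-1)/2$ times in it. Conversely, if $S$ starts at 0 and flips $d-1$ times, the variable can go from $d$ to 1 by stepping down after each flip.

A *pulse* of a Boolean quantity is a maximal period of a run during which it equals 1. A *gate* for a Boolean function $f$ of the parents' categories is a binary variable that prefers the current value of $f$. All our gates, and their functions, are 0 in both $o$ and $p$. A gate has at most as many pulses as $f$, and it has exactly as many if it flips whenever $f$ changes.

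**Lemma 6 (Sources).** *For $k\ge1$ and $j\ge0$ there is a single-peaked two-category chain of $j+2$ variables, ending in a gate, with the following properties. The gate has at most $k2^j$ pulses in every run, and exactly $k2^j$ in some run. The domains have at most $\max(4,2k+1)$ values.*

*Proof.* The root is a parity variable with ranking $1\prec2\prec\dots\prec2k+1$ that goes from 1 to $2k+1$. It is even during at most $k$ periods.

Each of the next $j$ variables is a parity variable on $\{1,2,3,4\}$ that starts and ends at 1. Its ranking is $1\prec2\prec3\prec4$ if its parent is even, and the axis $2\prec4\prec3\prec1$ if its parent is odd. It can pass from odd to even only while its parent is even, and at most twice in each such period. It attains this bound by moving $1\to2\to3\to4$ in each such period and returning to 1 afterwards.

The last variable is a gate for "my parent is even". ∎

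We name a source by its gate. Nothing outside a source influences it, so its pulses can be timed as we wish.

**Definition 4 (Meter).** A *meter of height $m$* is attached to a gate $I$, its *input*. Put $K_j=2^{j-1}$. For each $j=1,\dots,m$, the meter has three sources $B_j,G_j,H_j$ with $K_j$ pulses each. It also has gates $S_{j,i}$ for $1\le j\le i\le m+1$, and further variables, as follows.

- $S_{m+1,m+1}$ is the input $I$.
- For $j\le m$, $S_{j,j}$ is a gate for $B_j\vee G_j\vee H_j$.
- For $j<i$, $X_{j,i}$ is a parity variable on $\{1,\dots,13\}$ that starts and ends at 13. Its parents are $B_j$ and $S_{j+1,i}$. If $B_j=1$, its ranking is $\tau_{S_{j+1,i}}$. If $B_j=0$, its ranking is
$$\rho:\ 1\prec2\prec3\prec5\prec7\prec9\prec11\prec4\prec6\prec8\prec10\prec12\prec13 .$$
- For $j<i$, $S_{j,i}$ is a gate for "$G_j=1$ and $X_{j,i}$ is odd".
- For each $i$, $W_i$ is a parity variable on $\{1,\dots,7\}$ with ranking $\tau_{S_{1,i}}$ that goes from 7 to 1.

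All these variables are single-peaked and two-category. The $i$-th *lane* of the meter is the directed path
$$S_{i,i}\to X_{i-1,i}\to S_{i-1,i}\to\dots\to X_{1,i}\to S_{1,i}\to W_i.$$
Lane $j$ serves to keep the pulses of $B_j$ and $G_j$ apart. This separation doubles the number of pulses required in every lane $i>j$.

**Lemma 7 (Meters).** *In every run, the input of a meter of height $m$ has at least $3\cdot2^m$ pulses. Conversely, if the input has exactly $3\cdot 2^m$ pulses, flips of the meter can be inserted around its flips so that the meter reaches its target.*

*Proof.* We show by induction on $j$ that every $S_{j,i}$ has at least $3K_j$ pulses. For $j=1$ this is (∗) applied to $W_i$. Suppose that it holds for some $j\le m$.

The gate $S_{j,j}$ has at least $3K_j$ pulses, while each of $B_j,G_j,H_j$ has at most $K_j$. So each of the three has exactly $K_j$ pulses, and no two of these pulses overlap.

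Fix $i>j$ and write $X=X_{j,i}$. During a pulse of $G_j$ we have $B_j=0$, so $X$ can only move up in $\rho$. The odd values form three blocks in $\rho$, namely $\{1\}$, $\{3,5,7,9,11\}$ and $\{13\}$. Since $S_{j,i}$ has at least $3K_j$ pulses, $X$ must visit all three blocks during every pulse of $G_j$. Thus $X=1$ at the start of each such pulse and $X=13$ at its end.

It follows that $X$ goes from 13 to 1 in each of the $K_j$ gaps that precede the pulses of $G_j$. Under $\rho$ it cannot leave 13. Every gap therefore contains a pulse of $B_j$, and by counting it contains exactly one. Under $\rho$ the variable $X$ also cannot enter 1, so it goes all the way from 13 to 1 during that pulse. By (∗), $S_{j+1,i}$ falls at least six times there. In total it has at least $6K_j=3K_{j+1}$ pulses. This completes the induction, and the case $j=m+1$ is the first claim.

For the converse, let every gate flip whenever its function changes. We define a *round of level $j$*, during which every $S_{j,i}$ has three pulses. A round of level $m+1$ consists of three pulses of the input. For $j\le m$, a round consists of the following steps.

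1. Raise $B_j$ and perform two rounds of level $j+1$. Each $X_{j,i}$ steps down after each of the twelve flips of $S_{j+1,i}$, and so reaches 1. Lower $B_j$.
2. Raise and lower $H_j$.
3. Raise $G_j$, move each $X_{j,i}$ through $1,2,3,4,13$, and lower $G_j$.

Now perform one round of level 1, with each $W_i$ stepping down after each flip of $S_{1,i}$. This round contains $K_j$ rounds of level $j$. It uses exactly the pulses of every source and $3K_{m+1}=3\cdot2^m$ pulses of the input, and it brings the meter to its target. ∎

### 5.2 One Break Point on Singly Connected Graphs

**Theorem 3.** *Dominance is PSPACE-complete for singly connected CP-nets in which every variable is single-peaked and two-category. This holds even with at most 13 values and at most 4 parents per variable.*

*Proof.* A run can be guessed one flip at a time, so the problem is in NPSPACE = PSPACE. For hardness we use Fact B. Let $\varphi$ be a 3-CNF formula on $x_1,\dots,x_r$, with $r\ge2$, and let $s,t$ be solutions. By negating variables we may assume that $s$ is all zero. Let $\lambda_i$ be the literal on $x_i$ that is true in $t$.

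Add variables $y$ and $z$, and let $\psi$ have the clauses
$$C\vee y\ \ (C\in\varphi),\qquad \neg y\vee z\vee\lambda_i\ \ (1\le i\le r),\qquad y\vee\neg z.$$
For $(y,z)=(0,0)$ the formula $\psi$ requires $\varphi(x)$, and for $(1,0)$ it requires $x=t$. For $(1,1)$ it allows every $x$, and for $(0,1)$ none. Consider walks through solutions of $\psi$ that start at the all-zero solution and change one variable at a time. Put $L=3\cdot2^r$. We use two observations.

(a) If such a walk flips $y$, then $s$ and $t$ are connected in $\varphi$. Indeed, the first change of $(y,z)$ must lead to $(1,0)$, and so occurs at $x=t$.

(b) If $s$ and $t$ are connected in $\varphi$, some such walk is closed and flips every variable exactly $2L$ times. To build it, follow a simple path to $t$, raise $y$ and then $z$, flip each $x_i$ twice, lower $z$ and then $y$, and retrace the path. Each variable flips an even number of times between 2 and $2^{r+1}$. Going back and forth along suitable steps raises each count to $2L$.

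We now build the net. Represent each variable of $\psi$ by a source with $L$ pulses, taking $k=3$ and $j=r$ in Lemma 6. For each clause $C$ of $\psi$, choose a set $V_C$ of four variables that includes those of $C$. Add a gate $D_C$ for
$$f_C=\Big(\bigoplus_{v\in V_C}v\Big)\oplus[\,C\text{ is false}\,].$$
Attach to $D_C$ its own meter of height $r+2$. This meter requires $3\cdot2^{r+2}=4L$ pulses.

The net has polynomial size and satisfies the bounds on values and parents. Its variables are partitioned into sources and lanes, each of which is a directed path. Every other edge goes from the last variable of a source to a lane, and there is at most one such edge for each source and lane. Hence the net is singly connected.

Suppose that a run exists. By Lemma 7, each $f_C$ has at least $4L$ pulses, so it changes at least $8L$ times. Its four arguments flip at most $2L$ times each. Therefore each of them flips exactly $2L$ times, and every such flip changes $f_C$. Every such flip also changes the parity term, so the truth value of $C$ never changes. The sources thus describe a walk through solutions of $\psi$, and this walk flips $y$. By (a), $s$ and $t$ are connected.

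Conversely, if $s$ and $t$ are connected, let the sources follow the walk in (b), and let each $D_C$ follow $f_C$. Then each $D_C$ has exactly $4L$ pulses. The meters are disjoint and influence nothing else, so Lemma 7 completes this to a run. ∎

### 5.3 Two Break Points on Polytrees

Theorem 1 does not tolerate even one exceptional variable, unless P = NP.

**Theorem 4.** *Dominance is NP-hard for single-peaked polytree CP-nets of in-degree at most 2 in which one variable has three values and two break points, and all other variables are two-category.*

*Proof.* We reduce from Vertex Cover [7]. Take a graph on the vertices $1,\dots,r$ and a bound $k$ with $1\le k<r$. Use Lemma 6 with $j=0$ to build a source $A$ with $r-k$ pulses and a source $B$ with $r+1+k$ pulses. Their common child $X$ has axis $0\sqsubset1\sqsubset2$ and singleton categories, and it starts and ends at 0. Its rankings are
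$$B=1:\ 0\prec1\prec2,\qquad B=0,\,A=1:\ 2\prec0\prec1,\qquad B=A=0:\ 2\prec1\prec0.$$

An *excursion* is a maximal period with $X\neq0$. It is *high* if $X$ reaches 2, and *low* otherwise. Entering 2 requires $B=1$ and entering 0 requires $B=0$, so $B$ falls during every high excursion. The flip $0\to1$ requires $A\vee B$, and $1\to0$ requires $A=B=0$, so $A$ or $B$ falls during every low excursion. Hence there are at most $2r+1$ excursions, of which at most $r+1+k$ are high. Conversely, any sequence of $r-k$ low and $r+1+k$ high excursions can be realized, using one pulse of $A$ for each low excursion and one pulse of $B$ for each high one.

For a word $u=u_1\cdots u_h$ over $\{1,2\}$, define a child $Y_u$ of $X$. It is a parity variable that goes from $2h+1$ to 1. If $X=0$, its ranking is $\tau_0$. Otherwise, start from the numerical order and exchange the values $2(h-i)+3$ and $2(h-i)+2$ for each $i$ with $u_i\le X$. These rankings are single-peaked. To descend, $Y_u$ must see $X\ge u_1$, then $X=0$, then $X\ge u_2$, and so on. So it can reach its target exactly when there are $h$ excursions, in order, of which the $i$-th is high whenever $u_i=2$.

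Add $Y_u$ for the word $u=2\,1\,2\cdots1\,2$ of length $2r+1$. This forces exactly $2r+1$ excursions, with all odd-numbered ones high. At most $k$ even-numbered excursions can then be high.

For each edge $\{v,w\}$ with $v<w$, add $Y_u$ for the word of length $2r$ that has 2 in positions $2v$ and $2w-1$, and 1 elsewhere. Matching this word omits exactly one excursion. Its two letters 2 are therefore matched to the excursions $(2v,2w-1)$, $(2v,2w)$ or $(2v+1,2w)$, and each of these pairs is possible. So the word can be matched exactly when excursion $2v$ or excursion $2w$ is high.

In any run, the vertices $v$ for which excursion $2v$ is high thus form a cover of size at most $k$. Conversely, such a cover can be enlarged to size exactly $k$, and it then yields a run, since the leaves $Y_u$ move independently. ∎

## 6 Related Work

The closest work is that of Yaman and desJardins [10]. Their theorem covers nets that satisfy both constraints, and Lemma 1 adapts their representative sets. Theorem 2 removes one of their hypotheses, and Theorem 3 shows that the other is needed unless NP = PSPACE.

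The complexity results for binary nets are due to Boutilier et al. [2], building on the planning results of Brafman and Domshlak [3]. Two ideas come from that work. One is to bound the flips of a variable by those of its children, which Lemma 2 extends to monotone variables. The other is to propagate a longest sequence of value changes through a polytree. In Section 4.2 that sequence may be exponentially long and use many letters, and we handle it implicitly through the theorem of Kopczyński and To [9]. Bigot et al. [1] gave a linear-time test for binary trees, which Theorem 2(1) extends to all monotone trees. The Gray code encoding is the familiar ordering of the vertices of the Klee–Minty cube [8].

On the side of hardness, Goldsmith et al. [5] proved PSPACE-completeness for binary nets that may contain cycles. Boutilier et al. [2] showed that three-valued chains with partially specified tables can require exponentially long runs. Giménez and Jonsson [4] proved NP-completeness for binary polytrees with partially specified tables and unbounded in-degree. The nets in Theorems 3 and 4 are acyclic, have complete tables and bounded in-degree, and use only single-peaked rankings.

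## 7 Conclusions and Future Work

For acyclic CP-nets with complete tables, monotonicity alone gives the dominance complexity of binary nets on trees, polytrees of bounded in-degree, singly connected graphs, and general graphs. The number of break points does not matter. The more-or-less constraint alone still gives polynomial time on polytrees of bounded in-degree, where the two kinds of variable can be mixed freely. On singly connected graphs it leaves the problem PSPACE-complete, even for single-peaked preferences.

We have not tried to minimize the 13 values in Theorem 3, and the smallest domain size for which that theorem holds is open. The exponent in Theorem 1 grows with the in-degree, and a practical algorithm for hybrid polytrees would be useful. It also remains to find the exact complexity of the nets in Theorem 4, for which we have shown only NP-hardness.
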